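# A Staircase Law for Strong Swap Regret Minimization in Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong swap regret allows a learner, in hindsight, to replace each of its mixed strategies by any other. Piliouras et al. (2021) showed that the replicator dynamics minimizes it in generic $2\times2$ games, and left larger games open. We determine what *any* continuous-time dynamics can guarantee with $n$ actions. Suppose the strategy moves at unit speed and the payoffs move at speed $L$. At horizon $T=L^\gamma$, for non-integer $\gamma>0$, the minimax time-averaged strong swap regret converges as $L\to\infty$ to
$$\max\{0,\ 1-(\lfloor\gamma\rfloor+2)/n\}.$$
Each further factor of $L$ in the horizon removes exactly $1/n$ of regret, and we locate every transition up to logarithmic factors. As a consequence, one deterministic uncoupled dynamics minimizes strong swap regret in every finite game, against all opponents of bounded speed. Against unrestricted payoffs the optimal long-run regret is exactly $1-2/n$, so with three or more actions no continuous dynamics minimizes even mosaic regret.

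## 1 Introduction

Regret guarantees are among the few tools for describing learning dynamics that do not converge, and they say more as the class of permitted deviations grows. In the $\Phi$-regret framework (Greenwald and Jafari, 2003; Stoltz and Lugosi, 2007), the largest class consists of all measurable maps of the mixed-strategy simplex. Piliouras et al. (2021) call the resulting notion *strong swap regret*, and call its restriction to maps that are affine on the cells of a finite partition *mosaic regret*.

They prove that the replicator dynamics (RD) minimizes both in self-play in generic $2\times2$ games. For $3\times3$ games they report encouraging experiments and a counterexample. This raises a question about learning dynamics as a whole. Does the two-action guarantee extend to larger games, or is there an obstruction that no dynamics can avoid?

Three lines of work come close to this question.

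- *Continuous deviations* can be controlled deterministically by fixed-point methods (Stoltz and Lugosi, 2007; Gordon et al., 2008). The same holds for continuous calibration tests (Kakade and Foster, 2008; Foster and Hart, 2018), and for binary outcomes a simple tracking rule suffices (Mannor et al., 2007). These guarantees do not cover discontinuous deviations.
- *Arbitrary deviations* can be controlled in discrete time by a learner that jumps to a random point the opponent cannot foresee (Blum and Mansour, 2007; Dagan et al., 2024; Peng and Rubinstein, 2024). A continuous trajectory cannot hide its position in this way.
- *Specific dynamics* are now well understood. Gradient and mirror descent control the deviations generated by a potential (Ahunbay, 2024; Cai et al., 2025; Soleymani et al., 2026). Soleymani et al. also separate one-dimensional from two-dimensional strategy spaces for the associated equilibria. RD has bounded swap regret in certain larger games (Piliouras et al., 2026). These results do not limit other dynamics.

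Our main result is an asymptotically exact minimax law over all dynamics and all measurable deviations. The governing parameter is the ratio $L$ between the speed of the payoffs and the speed of the learner. Average regret $1-2/n$ can be reached in a time independent of $L$, and this value is zero only for two actions. Every further decrease of $1/n$ costs another factor of $L$ in time. Regret eventually vanishes, but only after a time of about $L^{n-2}$. To our knowledge, neither the levels nor the transition times were known.

Section 2 gives definitions and Section 3 states the theorem. Sections 4 and 5 construct the learner and the opponent. Section 6 applies them to games and to unrestricted payoffs, and Section 7 discusses what remains open.

## 2 Preliminaries

### 2.1 Learning in Continuous Time

Let $\Delta\subset\mathbb R^n$ be the simplex of mixed strategies, with vertices $e_1,\dots,e_n$ and $n\ge2$. Distances and Lipschitz constants refer to the maximum norm $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. The letter $C$ denotes constants depending only on $n$, whose value may change between occurrences.

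A *payoff path* is a measurable map $t\mapsto u^t\in[0,1]^n$ on $[0,\infty)$. A *learner* assigns to each payoff path a continuous path $t\mapsto x^t\in\Delta$, where $x^t$ depends only on the payoffs on $[0,t)$. It has *unit speed* if all its paths are $1$-Lipschitz. Its memory and computation are unrestricted. RD,
$$\dot x_a=x_a\,(u_a-\langle x,u\rangle),$$
is a unit-speed learner.

In a finite game with payoffs in $[0,1]$, the vector $u^t$ lists the payoffs of a player's actions against the others' current mixed strategies. It is multilinear in those strategies. Opponents of bounded speed therefore generate a Lipschitz payoff path.

### 2.2 Strong Swap Regret and Mosaic Regret

The regret against a map $\phi:\Delta\to\Delta$ and the strong swap regret are
$$R_T(\phi)=\int_0^T\langle\phi(x^t)-x^t,u^t\rangle\,dt,\qquad \mathrm{SSR}_T=\sup_{\phi\text{ Borel}}R_T(\phi).$$

A learner minimizes mosaic regret if, for every payoff path and every finite Borel partition of $\Delta$, its regret against maps affine on each cell is $o(T)$. Upper bounds on $\mathrm{SSR}_T$ hold for mosaic regret uniformly over partitions.

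## 3 From Two Actions to a Staircase of Regret Levels

Define the minimax average regret
$$V_n(T,L)=\inf_{\text{unit-speed learners}}\ \sup_{L\text{-Lipschitz }u}\ \frac{\mathrm{SSR}_T}{T}.$$
Always playing the uniform strategy gives $V_n\le 1-1/n$. In discrete time a deterministic learner can do no better, because the opponent can always reward its least likely action. This is the analogue of the obstruction of Oakes (1985) to deterministic calibration. Continuous time behaves differently.

**Theorem 3.1.** *Let $1\le k\le n-1$ and $\varepsilon\in(0,1)$. There are constants $C=C(n)$ and $c=c(n,\varepsilon)>0$ such that the following hold for all $L\ge2$.*

*(a) If $T\ge C\,(L/\varepsilon)^{k-1}\varepsilon^{-3}$, then $V_n(T,L)\le 1-\frac{k+1}{n}+\varepsilon$.*

*(b) If $k\ge2$ and $1\le T\le c\,(L/\log L)^{k-1}$, then $V_n(T,L)\ge 1-\frac kn-\varepsilon$.*

*Consequently, for every non-integer $\gamma>0$,*
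$$\lim_{L\to\infty}V_n(L^\gamma,L)=\max\Big\{0,\ 1-\frac{\lfloor\gamma\rfloor+2}{n}\Big\}.$$

The limit follows from (a) with $k=\min\{\lfloor\gamma\rfloor+1,n-1\}$, and from (b) with $k=\lfloor\gamma\rfloor+2$ when this is at most $n-1$. In the remaining cases $V_n\ge0$ suffices. The first values are as follows.

| | $0<\gamma<1$ | $1<\gamma<2$ | $2<\gamma<3$ | $\gamma>3$ |
|---|---|---|---|---|
| $n=2$ | $0$ | $0$ | $0$ | $0$ |
| $n=3$ | $1/3$ | $0$ | $0$ | $0$ |
| $n=4$ | $1/2$ | $1/4$ | $0$ | $0$ |
| $n=5$ | $3/5$ | $2/5$ | $1/5$ | $0$ |

## 4 Analysis of the Learner

The construction has three steps. We first confine the learner to a $k$-dimensional set that contains good responses to all payoffs. We then let it move along fixed small loops, which turns regret against arbitrary maps into finitely many regret vectors. Finally, we track a location where these vectors can be controlled, and show that it moves slowly on average.

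Combining the potential argument of Blackwell (1956) with a fixed point on a grid follows Kakade and Foster (2008). The tracking argument is related to fixed-point path following (Scarf, 1967). Its amortized form is what gives the exponent $k-1$ rather than $k$.

Throughout this section, fix $k$, $\varepsilon$ and a mesh $\rho\in(0,\varepsilon]$. Write $v=1-(k+1)/n$ and $r_a(x,u)=u_a-\langle x,u\rangle$.

### 4.1 Low-Dimensional Responses

Let $X$ be the set of $x\in\Delta$ with at least $n-k$ coordinates equal to $\min_a x_a$. It is a finite union of $k$-dimensional simplices.

**Lemma 4.1.** *There is a continuous map $\beta:[0,1]^n\to X$, affine on each of at most $C$ polytopes covering the cube, such that $r_a(\beta(u),u)\le v+\varepsilon$ for all $a$ and $u$.*

*Proof.* Let $\tilde u_a$ be the maximum of $u_a$ and the $(k+1)$-th largest coordinate of $u$. Let $\beta(u)$ be the Euclidean projection of $\tilde u/\varepsilon$ onto $\Delta$, so that $\beta_a=(\tilde u_a/\varepsilon-\theta)_+$ for some $\theta$. This map is affine once the order of the coordinates and the support of $\beta$ are fixed. At least $n-k$ coordinates of $\tilde u$ are minimal, so $\beta(u)\in X$.

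Every action in the support of $\beta$ has $\tilde u_a\ge\max_b u_b-\varepsilon$. The vector $\tilde u-u$ has at most $n-k-1$ nonzero coordinates, and on each of them $\beta_a=\min_b\beta_b\le1/n$. Hence
$$\max_b u_b-\langle\beta,u\rangle\le\varepsilon+\langle\beta,\tilde u-u\rangle\le\varepsilon+\frac{n-k-1}{n}.\qquad\square$$

### 4.2 Loops and Safe Nodes

Triangulate the affine hull of $\Delta$ by scaling a fixed periodic triangulation so that its largest simplex has diameter $\rho$. A *node* is a vertex of a simplex that meets $X$. There are $N\le C\rho^{-k}$ nodes. Two nodes are *neighbors* if they belong to a common simplex, and each node is its own neighbor.

Give each node $y$ an *anchor* in $X$ within distance $\rho$. Fix a closed polygonal *loop* for $y$ through the anchors of all its neighbors. For a suitable $\tau=C\rho$, every loop has a $\tau$-periodic parametrization of speed at most one. Let $\mu_y$ be the distribution of the position over one period, and let $\bar x_y$ be its mean. This distribution does not depend on where the loop is entered.

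Define the affine map $G_y:[0,1]^n\to\mathbb R^n$ by
$$G_y(u)_a=r_a(\bar x_y,u)-v',\qquad v'=v+C\varepsilon.$$
Since $\|\bar x_y-y\|\le C\rho$, Lemma 4.1 lets us choose the constant in $v'$ so that
$$G_y(u)\le0\text{ coordinatewise whenever }\beta(u)\text{ lies in a simplex with vertex }y.\tag{1}$$

Each node carries a vector $P_y\in\mathbb R^n_{\ge0}$, initially zero. A node is *safe* if, for every $u\in[0,1]^n$, it has a neighbor $y$ with $\langle P_y,G_y(u)\rangle\le0$.

### 4.3 Tracking a Safe Node

**Lemma 4.2.** *Suppose the vectors $P_y$ are changed arbitrarily, one node at a time. One can select a safe node online, initially and after each change, so that the first $M$ changes move the selected node a total distance of at most $C\rho M$.*

*Proof.* We assign integer charges to the simplices, and then follow a positive charge.

*Charges.* At each unsafe node $p$, choose a witness $w_p\in[0,1]^n$ with $\langle P_y,G_y(w_p)\rangle>0$ for all neighbors $y$. Use a fixed rule that depends only on $p$ and the vectors of its neighbors. Put $w_p=0$ at all other vertices, and extend $w$ affinely over each simplex. The map
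$$H(x)=x-\beta(w(x))$$
is continuous and differs from a translation by a bounded amount, so it has degree one. Each simplex can be cut into at most $C$ polytopes on which $H$ is affine.

Let $z(s)=(s,s^2,\dots,s^{n-1})$ in a fixed basis of the direction space of $\Delta$. This curve meets every affine hyperplane finitely often. For small $s>0$, therefore, each preimage of $z(s)$ lies in the interior of a polytope on which $H$ is invertible, and the set of such polytopes is independent of $s$.

For a full-dimensional simplex $\sigma$, let $\chi(\sigma)$ be the sum of the signs of the Jacobian of $H$ at the preimages in $\sigma$. Then $|\chi(\sigma)|\le C$ and $\sum_\sigma\chi(\sigma)=1$. Moreover, $\chi(\sigma)$ depends only on the values of $w$ at the vertices of $\sigma$.

If $\chi(\sigma)\ne0$, letting $s\to0$ gives a point $x\in\sigma$ with $x=\beta(w(x))\in X$. All vertices of $\sigma$ are then nodes. If they were all unsafe, affinity would give $\langle P_y,G_y(w(x))\rangle>0$ for any vertex $y$ of $\sigma$, contradicting (1). Thus every simplex of nonzero charge has a safe vertex.

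*Following a charge.* We maintain a token on a simplex and a multiset of arrows between simplices, each of length at most $C\rho$. They satisfy
$$\mathrm{out}(\sigma)-\mathrm{in}(\sigma)=\mathbf 1[\text{the token is at }\sigma]-\chi(\sigma).\tag{2}$$
Initially $w=0$, so a single simplex has nonzero charge, equal to one. We put the token there and use no arrows.

Changing $P_y$ alters charges only within distance $C\rho$ of $y$. The alterations sum to zero and have total absolute value at most $C$. Adding at most $C$ arrows, from simplices that lost charge to simplices that gained it, restores (2).

While the token's simplex has charge at most zero, (2) provides an outgoing arrow. Move the token along that arrow and delete the arrow. This preserves (2), and the process ends at a positive charge. Select a safe vertex there. Every move consumes an arrow, and at most $CM$ arrows have been created. $\square$

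### 4.4 The Regret Bound

The learner stores a cumulative vector $Z_y\in\mathbb R^n$ at each node, initially zero. It starts at the anchor of the selected safe node and repeats the following *step*. We set $u^t=0$ for $t<0$.

1. Let $\bar u$ be the average payoff over the last $\tau$ units of time. Choose a neighbor $y$ of the selected node with $\langle P_y,G_y(\bar u)\rangle\le0$.
2. Run once around the loop of $y$, and add $G_y(\bar u)$ to $Z_y$.
3. On every $\lceil1/\varepsilon\rceil$-th use of $y$, replace $P_y$ by the positive part $Z_y^+$. Apply Lemma 4.2 and travel at unit speed to the anchor of the newly selected node.

**Proposition 4.3.** *For every payoff path, this learner satisfies*
$$\mathrm{SSR}_T\le(v+C\varepsilon)T+C\sqrt{\rho^{1-k}T/\varepsilon}+2E+\tau,\tag{3}$$
*where $E=\tau^{-1}\int_0^{2\tau}\int_0^T\|u^t-u^{t-s}\|\,dt\,ds$.*

*Proof.* At most $T/\tau$ loops are completed, so the vectors $P_y$ change at most $\varepsilon T/\tau$ times. By Lemma 4.2, travel takes total time at most $C\varepsilon T$. An unfinished loop takes time at most $\tau$. Both contribute at most one unit of regret per unit of time.

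On the completed loops, replacing $u^t$ by the corresponding $\bar u$ costs at most $2E$. Fix a Borel map $\phi$ and put $\bar\phi_y=\int\phi\,d\mu_y\in\Delta$. After the replacement, a loop of $y$ contributes exactly
$$\tau\langle\bar\phi_y-\bar x_y,\bar u\rangle=\tau v'+\tau\langle\bar\phi_y,G_y(\bar u)\rangle.$$
The completed loops therefore contribute at most $v'T+\tau\sum_y|Z_y^+|$, whatever $\phi$ is.

At all times $|Z_y^+-P_y|\le C/\varepsilon$. Writing $G=G_y(\bar u)$, the choice of $y$ gives
$$|(Z_y+G)^+|^2\le|Z_y^+|^2+2\langle Z_y^+,G\rangle+|G|^2\le|Z_y^+|^2+C/\varepsilon.$$
Hence $\sum_y|Z_y^+|^2\le CT/(\tau\varepsilon)$. By Cauchy–Schwarz,
$$\tau\sum_y|Z_y^+|\le C\sqrt{N\tau T/\varepsilon}\le C\sqrt{\rho^{1-k}T/\varepsilon}.\qquad\square$$

*Proof of Theorem 3.1(a).* For $L$-Lipschitz payoffs, $E\le2\tau(1+LT)$. Take $\rho=\varepsilon/L$. If $T\ge\rho^{1-k}\varepsilon^{-3}$, the right side of (3) is at most $(v+C\varepsilon)T$. Now replace $\varepsilon$ by $\varepsilon/C$. $\square$

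## 5 Analysis of the Opponent

The opponent would like to label each mixed strategy with an action of probability at most about $1/n$, and to reward the labels found near the learner. If only $k$ labels were ever nearby, the learner would earn about $k/n$, while deviating to the label would earn one. By Sperner's lemma, however, all $n$ labels meet somewhere.

The opponent must therefore keep changing the labeling, while preserving it at most points already visited. Each repair makes the payoffs steeper by a constant factor. We schedule the repairs so that every point is affected only boundedly often.

Shifted grids and covers of bounded multiplicity are standard in the theory of widths (Gromov, 1988). The binary schedule resembles that of Bentley and Saxe (1980), and the idea of an evading fixed point goes back to Hirsch et al. (1989).

### 5.1 Reward Schemes

Fix a small $\delta>0$ such that $1/\delta$ is an integer, and divide time into *phases* of length $\delta$. Action $a$ is *cheap at* $x$ if $x_a\le1/n+3\delta$. Write $\operatorname{clip}(s)=\min\{1,\max\{0,s\}\}$. Constants $C_\delta$ depend on $n$ and $\delta$.

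**Definition 5.1.** A *$k$-scheme of duration $D$* watches a unit-speed path and makes finitely many random choices, each from a finite set. At the start of each phase it announces a map $g:\Delta\to[0,1]^n$, and $g^t$ denotes the map in force at time $t$. At time $D$, a multiple of $\delta$, it announces a *certificate* $q:\Delta\to[0,1]^n$. The path may react to past random choices but not to future ones.

The scheme has *constant* $\Lambda$ and *error* $\eta$ if all announced maps are $\Lambda$-Lipschitz and the following hold for every such path.

- **(S1)** The vector $g^t(x^t)$ has at most $k$ nonzero coordinates, all cheap at $x^t$.
- **(S2)** For every $x$, we have $\max_aq_a(x)=1$, and every $a$ with $q_a(x)>0$ is cheap at $x$.
- **(S3)** For each $t<D$, with probability at least $1-\eta$, every $a$ with $q_a(x^t)>0$ has $g^t_a(x^t)=1$.

The maps $g$ will supply the payoffs, and $q$ will supply the deviation.

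**Lemma 5.2.** *There is a $1$-scheme of duration $\delta$, constant $2/\delta$ and error zero.*

*Proof.* Let $a$ minimize $x^0_a$, and announce $g\equiv e_a$. With $s(x)=\|x-x^0\|/\delta$, put
$$q_b(x)=\max\Big\{\mathbf 1[b=a]\operatorname{clip}(3-s(x)),\ \operatorname{clip}(s(x)-1)\operatorname{clip}\Big(1+\frac{1/n-x_b}{\delta}\Big)\Big\}.$$
If $s(x)\le2$, then $q_a(x)=1$. If $s(x)\ge2$, then $q_b(x)=1$ for any $b$ minimizing $x_b$. Every positive coordinate is cheap. The path stays in the set $\{s\le1\}$, where $q=e_a$. $\square$

### 5.2 Rewarding One More Action

**Lemma 5.3.** *Let $h\ge1$ be an integer and $\rho=\delta/((h+3)2^{h+2})$. Suppose there is a $k$-scheme of duration $D$, constant $\Lambda\ge1/\rho$ and error $\eta$. Then there is a $(k+1)$-scheme of duration $2^hD$, constant $C_\delta\Lambda$ and error $\eta+3n(n^2+4)\delta$.*

The essential point is that $C_\delta$ does not depend on $h$.

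*Proof.* Divide time into $2^h$ *epochs* of length $D$. In each epoch run a fresh copy of the given scheme, and denote its maps by $\hat g$ and its certificate by $\hat q$.

**Step 1: Grids.** Identify the epochs, in order, with the leaves of a complete binary tree of height $h$. Assign to its vertices $\nu$ distinct offsets $o_\nu\in[0,\delta)$ that are multiples of $\delta2^{-h-1}$. The *grid* of $\nu$ consists of the hyperplanes $x_b\in o_\nu+\delta\mathbb Z$, for $1\le b\le n$. Put
$$d_\nu(x)=\min_b\operatorname{dist}(x_b-o_\nu,\delta\mathbb Z).$$
Since $2(h+2)\rho<\delta2^{-h-1}$, each coordinate is within $(h+2)\rho$ of at most one offset modulo $\delta$. Consequently,
$$\text{for each }x,\text{ at most }n\text{ vertices }\nu\text{ have }d_\nu(x)\le(h+2)\rho.\tag{4}$$

In every open cell of the grid that meets $\Delta$, choose a point of $\Delta$ and an action of least probability there. This defines a locally constant action $a_\nu(x)$ on $\{d_\nu>0\}$, which is cheap at $x$.

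For an epoch with root-to-leaf path $\nu_0,\dots,\nu_h$, define the *level*
$$p(x)=\max_{0\le j\le h}\big(j+1-d_{\nu_j}(x)/\rho\big)_+\in[0,h+1].$$
It is $(1/\rho)$-Lipschitz, and $p\ge j+1$ on the grid of $\nu_j$. Informally, we reward $a_{\nu_j}$ at level $j$ and use the given scheme at level $h+1$. Thus each action $a_{\nu_j}$ is switched off wherever it is discontinuous.

**Step 2: The announced maps.** Let $K$ be the following metric tree. Its *spine* is the interval $[0,h+1]$. At each integer $j$ of the spine, attach $n$ *legs* of length one, ending at *tips* $(j,1),\dots,(j,n)$. The tips will store labels inherited from earlier epochs.

In each epoch we hold a fixed continuous map $\omega:\Delta\to K$ with two properties.

- **(I1)** The point $\omega(x)$ lies on the segment $[\lfloor p(x)\rfloor,\lceil p(x)\rceil]$ or on a leg attached to one of its endpoints.
- **(I2)** If $\omega(x)$ is at distance less than one from a tip $(j,a)$, then $a$ is cheap at $x$.

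In the first epoch, $\omega=p$.

Associate a vector $f_\ell(x)$ with each vertex $\ell$ of $K$. At a tip $(j,a)$ it is $e_a$. At a spine vertex $j\le h$ it is $e_{a_{\nu_j}(x)}$, or zero on the grid of $\nu_j$. At the vertex $h+1$ it is $\hat g(x)$. Define $f^*_\ell$ in the same way, with $\hat q$ in place of $\hat g$. Taking maxima coordinatewise, put
$$g(x)=\max_\ell\ \operatorname{clip}\big(4-4\operatorname{dist}(\omega(x),\ell)\big)f_\ell(x),$$
$$q(x)=\max_\ell\ \operatorname{clip}\big(3-4\operatorname{dist}(\omega(x),\ell)\big)f^*_\ell(x).$$
We announce $g$ in each phase and compute $q$ at the end of each epoch. The last $q$ is the certificate of the new scheme.

At most two vertices have positive weight at any $x$, and only the vertex $h+1$ can contribute more than one action. Together with (I2), this gives (S1) for $k+1$.

By (I1), the spine vertex $j$ has weight zero on the grid of $\nu_j$. Some vertex is within distance $1/2$ of $\omega(x)$ and has weight one in $q$. This gives (S2).

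Write $\operatorname{lip}F(x)$ for the pointwise Lipschitz constant $\limsup_{y\to x}\operatorname{dist}(F(y),F(x))/\|y-x\|$. Each weight vanishes wherever its vector is discontinuous, so
$$\operatorname{lip}g(x),\ \operatorname{lip}q(x)\le4\operatorname{lip}\omega(x)+\Lambda.\tag{5}$$

**Step 3: Passing to the next epoch.** Suppose the two root-to-leaf paths share exactly $\nu_0,\dots,\nu_{i-1}$. Call a vertex *involved* if it is $\nu_{i-1}$ or lies below it on either path. Let $d(x)$ be the minimum of $d_\nu(x)$ over the involved vertices, and put
$$\psi(x)=\operatorname{clip}(h+2-d(x)/\rho),\qquad W=\{x:d(x)\le(h+2)\rho\}.$$
A vertex is involved at most three times: when it enters the path, when it leaves it, and when the path switches between its children. By (4),
$$\text{each point belongs to at most }3n\text{ of the sets }W.\tag{6}$$

Let $p'$ be the new level. If $\psi(x)<1$, the terms of all involved vertices vanish in the definitions of $p$ and $p'$. Hence
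$$\psi(x)<1\quad\Longrightarrow\quad p'(x)=p(x)\le i-1.\tag{7}$$

Draw $\xi_1,\dots,\xi_n,\zeta$ uniformly from $\{0,\delta,\dots,1-\delta\}$ and $\kappa$ uniformly from $\{\delta,\dots,1\}$, all independently. With $q$ from the epoch just ended, let $a^*(x)$ maximize $q_a(x)+\xi_a$. Let $\operatorname{gap}(x)$ be the difference between the two largest of these numbers. Define
$$m(x)=(\kappa-\psi(x))_++\min\big\{(\psi(x)-\kappa)_+,\ \operatorname{gap}(x),\ \operatorname{dist}(p'(x)+\zeta,\mathbb Z)\big\}.$$

The *target* of $x$ is $\omega(x)$ if $\psi(x)<\kappa$, and is the tip $(\lfloor p'(x)+\zeta\rfloor,a^*(x))$ otherwise. Let $\omega'(x)$ be the point a fraction $\operatorname{clip}(m(x)/\delta)$ of the way along the geodesic from $p'(x)$ to the target. The next epoch uses $\omega'$.

We check the two invariants. The set described in (I1) for $p'(x)$ is a subtree. It contains $p'(x)$, and it contains the target, by (7) in the first case and by construction in the second. This proves (I1).

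For (I2), the geodesic enters no leg except the one containing its target. If the target is $\omega(x)$, the property is inherited. Otherwise $q_{a^*}(x)+\xi_{a^*}\ge1$ forces $q_{a^*}(x)>0$, so $a^*(x)$ is cheap at $x$.

**Step 4: The Lipschitz constant.** Outside the closed set $W$ we have $\psi=0$ and $m\ge\delta$, so $\omega'=\omega$ there.

At any point, (5) and $\Lambda\ge1/\rho$ give $\operatorname{lip}m\le C(\operatorname{lip}\omega+\Lambda)$. The target is always within distance two of $p'$. If $m(x)=0$, it follows that
$$\operatorname{dist}(\omega'(y),\omega'(x))\le|p'(y)-p'(x)|+2m(y)/\delta.$$
If $m(x)>0$, then near $x$ the target is either the map $\omega$ or one fixed tip. In a tree, the point at a given fraction of a geodesic moves by no more than the larger displacement of the endpoints. In both cases,
$$\operatorname{lip}\omega'(x)\le(C/\delta)\big(\operatorname{lip}\omega(x)+\Lambda\big).$$

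By (6), this increase occurs at most $3n$ times at each point. Hence $\operatorname{lip}\omega\le C_\delta\Lambda$ everywhere, in every epoch. Since $\Delta$ is convex, (5) shows that all announced maps are $C_\delta\Lambda$-Lipschitz.

**Step 5: The error.** Fix $t$, let $z=x^t$, and put $A=\{a:g^t_a(z)=1\}$. A vertex with positive weight in $q$ has weight one in $g$. By (S3) for the given scheme, with probability at least $1-\eta$ the map $q$ of the epoch containing $t$ satisfies
$$\operatorname{supp}q(z)\subseteq A.\tag{8}$$

Any later transition with $m(z)\ge\delta$ preserves (8). There are two cases.

- If $\psi(z)<\kappa$, then $\omega'(z)=\omega(z)$. By (7) and (I1), only tips and spine vertices $j\le i-1$ have positive weight. Their vectors are unchanged, so $q(z)$ is unchanged.
- Otherwise $\omega'(z)$ is a tip with label $a^*(z)\in\operatorname{supp}q(z)$. The next value of $q(z)$ is $e_{a^*(z)}$.

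The event $m(z)<\delta$ requires $z\in W$. It also requires one of
$$|\psi(z)-\kappa|<\delta,\qquad\operatorname{dist}(p'(z)+\zeta,\mathbb Z)<\delta,\qquad\operatorname{gap}(z)<\delta.$$
Given the past, these have probabilities at most $2\delta$, $2\delta$ and $2\binom n2\delta$. A union bound using (6) proves (S3). $\square$

### 5.3 From Schemes to Payoff Paths

*Proof of Theorem 3.1(b).* Start from Lemma 5.2, whose constant is at most $1/\rho$, and apply Lemma 5.3 a total of $k-1$ times with the same $h$. We obtain a $k$-scheme of duration $D=\delta2^{h(k-1)}$, error $C\delta$ and constant $\Lambda=C_\delta h2^h\ge1/\delta$.

Fix a unit-speed learner. Put $\tilde u^t=g^t(x^t)$, with $\tilde u^t=0$ for $t<0$, and let $\theta=\delta/\Lambda$. Give the learner the delayed average
$$u^t=\frac1\theta\int_{t-2\theta}^{t-\theta}\tilde u^s\,ds.$$
Because of the delay, the interaction is well defined by induction over intervals of length $\theta$. We hold $u$ constant after time $D$. The path $u$ is $(\Lambda/\delta)$-Lipschitz.

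Let $1\le T\le D$. Outside the first $2\theta$ units of each phase, $\|u^t-\tilde u^t\|\le2\theta\Lambda=2\delta$. Since $\theta\le\delta^2$, the excluded times in $[0,T]$ have measure at most $4\delta T$.

Let $\phi(x)=e_a$, where $a$ is the first action with $q_a(x)=1$ in the certificate. By (S1), $\langle x^t,\tilde u^t\rangle\le k(1/n+3\delta)$. By (S3), $\langle\phi(x^t),\tilde u^t\rangle=1$ with probability at least $1-C\delta$. Therefore
$$\mathbb E\,R_T(\phi)\ge(1-k/n-C\delta)\,T,$$
and some realization attains this bound.

Choose $\delta$ with $C\delta\le\varepsilon$, and take the largest $h$ with $\Lambda/\delta\le L$. Then $D\ge c\,(L/\log L)^{k-1}$. If no $h\ge1$ qualifies, $L$ is bounded in terms of $n$ and $\varepsilon$, and decreasing $c$ makes the statement vacuous. $\square$

**Remark 5.4.** The lower bound also arises in Rock–Paper–Scissors. Its payoff matrix annihilates the uniform strategy and is invertible on vectors with zero sum. An opponent near the uniform strategy can therefore reproduce any payoff path up to a fixed positive factor and the addition of multiples of the all-ones vector. An opponent of speed $L$ can thus impose a constant average strong swap regret on any unit-speed learner for a time of order $L/\log L$.

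## 6 Linking the Staircase to Games and Unrestricted Payoffs

### 6.1 Strong Swap Regret in All Finite Games

The last step of the staircase gives a guarantee for any number of players and actions.

**Corollary 6.1.** *For each $n$ there is a single unit-speed learner, knowing neither $T$ nor $L$, such that:*

- *$\mathrm{SSR}_T=o(T)$ for every uniformly continuous payoff path;*
- *$\mathrm{SSR}_T\le C(1+L)\,T^{1-1/(n+1)}$ for every $L$-Lipschitz payoff path and all $T\ge1$.*

*For $n\ge3$ and $L=1$, every unit-speed learner has worst-case regret $\Omega(T^{1-1/(n-2)}/\log T)$.*

*Proof.* Restart the learner of Section 4 on consecutive intervals of length $2^i$, with $k=n-1$ and $\rho=\varepsilon=2^{-i/(n+1)}$. Reaching each initial anchor takes at most one unit of time. By (3), interval $i$ contributes at most $C\varepsilon2^i+2E$. Uniform continuity gives $E=o(2^i)$, and the Lipschitz condition gives $E\le C\varepsilon(1+L2^i)$. Summing over intervals proves both upper bounds.

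For the lower bound, take $L'=CT^{1/(n-2)}\log T$ with $C$ large. Theorem 3.1(b) with $k=n-1$ gives $V_n(T,L')\ge1/(2n)$. Dividing the payoffs by $L'$ makes them $1$-Lipschitz and divides the regret by $L'$. $\square$

This learner is deterministic and observes only its own payoffs. It makes finitely many decisions in any bounded interval, so self-play is well defined. It therefore minimizes strong swap regret in every finite game, against itself, against RD, and against any other opponents of bounded speed.

### 6.2 Unrestricted Payoffs

When payoffs may change arbitrarily fast, only the first level of the staircase can be reached. Removing the learner's speed limit does not help.

**Theorem 6.2.** *(a) Some unit-speed learner has $\mathrm{SSR}_T\le(1-2/n)T+CT^{2/3}$ for all payoff paths and all $T\ge1$.*

*(b) For every learner, of any speed, and every $\varepsilon>0$, there are a piecewise constant payoff path and a Borel map $\phi:\Delta\to\{e_1,\dots,e_n\}$ with*
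$$R_T(\phi)\ge(1-2/n-\varepsilon)T-1\quad\text{for all }T.$$

*In particular, a learner minimizing mosaic regret against all payoff paths exists if and only if $n=2$.*

*Proof.* (a) Fix $\varepsilon$, and take the learners of Section 4 with $k=1$ and $\rho=1/j$, for integers $j\ge1/\varepsilon$. For each payoff path, take the pointwise limit of their trajectories along one fixed free ultrafilter. The limit is a unit-speed learner. By equicontinuity, convergence along the ultrafilter is uniform on bounded intervals.

Translations are continuous in $L^1$, so $E\to0$ as $\rho\to0$. For continuous $\phi$, (3) therefore gives
$$R_T(\phi)\le(1-2/n+C\varepsilon)T+C\sqrt{T/\varepsilon}.$$
Continuous maps $\Delta\to\Delta$ are dense among Borel ones in $L^1$ of the trajectory's occupation measure. The bound thus holds for $\mathrm{SSR}_T$. Restarting on intervals of length $2^i$ with $\varepsilon=2^{-i/3}$ proves (a).

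(b) Put $\delta=\varepsilon/4$. We maintain Borel labelings $\lambda_i:\Delta\to\{1,\dots,n\}$ with $x_{\lambda_i(x)}\le1/n+\delta$. Let $\lambda_0(x)$ be the first action minimizing $x_a$.

Suppose stage $i\ge1$ starts at position $z$. Let $a^*$ minimize $z_a$, and let $B$ be the closed ball of radius $\delta$ about $z$ in $\Delta$. By inner regularity, there are compact sets $K_a\subseteq B\cap\{\lambda_{i-1}=a\}$ such that the learner has so far spent time at most $2^{-i}$ in $B\setminus\bigcup_aK_a$. Obtain $\lambda_i$ by relabeling this remainder with $a^*$. Choose $r\in(0,\delta]$ smaller than half the distance between any two of the sets $K_a$.

Sample the learner's position $z'$. Give payoff one to $a^*$ and to the action $a$ with $\operatorname{dist}(z',K_a)\le r$, if there is one. Give zero to all other actions. Sample again when the learner is at distance $r$ from $z'$, and start the next stage when it is at distance $\delta$ from $z$.

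These switching times cannot accumulate. If they did, we could extend the payoff path arbitrarily past the accumulation time, and the resulting trajectory would fail to be uniformly continuous on a compact interval.

Throughout stage $i$, the action $\lambda_i(x^t)$ has payoff one, while $\langle x^t,u^t\rangle\le2/n+4\delta$. Put $\lambda=\limsup_i\lambda_i$ and $\phi(x)=e_{\lambda(x)}$. The times $t$ at which the label of $x^t$ is changed in a later stage have measure at most $\sum_i2^{-i}=1$. This proves the inequality. Since $\phi$ is constant on each cell of a partition into $n$ Borel sets, the inequality also bounds mosaic regret from below. $\square$

## 7 Discussion

The two-action guarantee of Piliouras et al. (2021) extends to every finite game, through a different dynamics, provided the opponents move at bounded speed. With two actions, the time needed is independent of the opponents' speed. With $n$ actions it is of order $L^{n-2}$, up to logarithmic factors, and the best achievable regret passes through the levels $1-2/n,\,1-3/n,\dots,\,1/n$ on the way.

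Several questions remain. The transition times in Theorem 3.1 are determined only up to logarithmic factors, and we do not know the limit at integer $\gamma\le n-2$. For fixed $L$ and $n\ge3$, Corollary 6.1 places the optimal exponent of $T$ between $1-1/(n-2)$ and $1-1/(n+1)$. The exact levels concern payoffs in the full cube, and a particular game may have different ones. Finally, our learner stores a vector at every node of a grid, so it lacks the simplicity of RD.
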